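\documentclass[]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,square]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\vone}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{Link Functions and the Limits of Spectral Clustering\\ with Discrete Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

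\maketitle

\begin{abstract}
In the additive-covariate stochastic block model, edge probabilities are determined, through a link function, by latent communities and by agreement on observed covariates. Hehir, Niu and Slavkovi\'c recover the communities by clustering each covariate stratum and then matching clusters across strata by their distances in a spectral embedding. They prove consistency for the log link and suggest, from simulations, that it extends to many other links. We show that it extends to exactly one more. Among all continuous, strictly increasing links, the matching is consistent at all parameter values if and only if the link is an affine transform of the log or the identity. The same classification holds when the square roots of the eigenvalues in the embedding are replaced by any positive power other than the first. In sparse networks, where the usual links approach the log link, we determine up to constants the degree above which the matching can fail although perfect clustering is achievable. This degree is $\sqrt{n\log n}$ for the logit link and only $\log^2 n$ for the probit link.
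\end{abstract}

\section{Introduction}
\label{sec:intro}

Ties in a social network reflect both recorded attributes of its members and groupings that nobody has recorded. The additive-covariate stochastic block model (ACSBM) \citep{mele,hns} describes this situation by adding a community term to a covariate term and converting the sum to a probability through a link function. When the covariates are discrete, they divide the nodes into strata, and each latent community is cut into one piece per stratum. Standard block model methods find the pieces. The problem particular to the ACSBM is to decide which pieces belong together.

Hehir, Niu and Slavkovi\'c \citep{hns} solve this problem geometrically. They embed the pieces using the eigendecomposition of the matrix of edge densities between them, and they match strata so as to minimize total squared distance. Their proof of consistency requires the log link, under which that matrix is a Kronecker product. The algorithm itself never uses the link, and their simulations succeed under the identity, logit and probit links as well. They leave consistency for general links as an open problem, and they observe that the logit and log links become equivalent as a network grows sparse.

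We determine how far the guarantee extends in both respects. Section~\ref{sec:model} defines the model, and Section~\ref{sec:procedure} describes the procedure. The main results are stated in Section~\ref{sec:results} and proved in Appendix~\ref{appendix}. Section~\ref{sec:examples} gives a two-community logit model on which the procedure does no better than a coin toss, and explains why the simulations of \citep{hns} did not reveal this. Section~\ref{sec:discussion} discusses the scope of the results.

\textbf{Related Work.} The closest work is \citep{hns}, which we cite in its arXiv version. From it we take the procedure, the expression of its objective through the matrix absolute value, and the Kronecker argument for the log link. Mele et al.\ \citep{mele} and Mu et al.\ \citep{mu} study the same model but group the pieces by their within-piece densities, which requires those densities to differ between communities. Kitamura and Laage \citep{kitamura} allow nonparametric covariate effects and align labels across covariate values under restrictions such as assortativity. We know of no published result on which links make the matching of \citep{hns} consistent.

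Our treatment of the first stage follows standard arguments for block models \citep{mcsherry,leirinaldo,vu}; sharp thresholds at logarithmic degree are due to Abbe and Sandon \citep{abbesandon}. Our classification passes through a statement about entrywise maps that preserve singularity. Much more is known about entrywise maps under rank constraints (see, e.g., \citep{gkr}), and we prove only the elementary version we need. To avoid smoothness assumptions we use Minty's change of variables \citep{minty}, which turns a monotone map into a Lipschitz one.

\textbf{Contribution.} First, we classify the links for which the matching is always consistent: they are the log and identity links (Theorem~\ref{thm:classification}). For every other link we construct an open set of counterexamples with four communities and one binary covariate. Changing the power of the eigenvalues in the embedding does not help, with the exception of one power that works for every link. Second, we show that in sparse networks the matching has a resolution limit, which we compute up to constants from the curvature of the link (Theorem~\ref{thm:resolution}). Comparing it with the statistical limit gives a critical degree (Theorem~\ref{thm:degree}). For the probit link, all the degrees considered in \citep{hns} lie above the critical one.

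\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $e_k$ for a standard basis vector, $\vone$ for a vector of ones, and $J=\vone\vone^T$. Row $i$ of a matrix $A$ is $A_{i*}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. If $A=V\Psi V^T$ is an eigendecomposition of a symmetric matrix, then $|A|^p=V|\Psi|^pV^T$. Other scalar functions act on matrices entry by entry.

\section{Network Model and Representation}
\label{sec:model}

A \emph{link} is a continuous, strictly increasing function $g$ on an open subinterval of $(0,1)$. We write $\cJ$ for its range and $f:\cJ\to(0,1)$ for its inverse. A link is of \emph{log type} if $g(u)=a\log u+b$ and of \emph{identity type} if $g(u)=au+b$, for some constants $a>0$ and $b$.

Fix integers $K,L_1,\dots,L_M\ge2$. A \emph{stratum} is a covariate value $z\in[L_1]\times\dots\times[L_M]$, and there are $\tilde L=\prod_m L_m$ strata. For $\beta\in\R^M$, let $\eta(z,z')=\sum_m\beta_m\mathbb I(z_m=z'_m)$.

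\begin{definition}
A pair $(B,\beta)$ is admissible if $B\in\R^{K\times K}$ is symmetric with distinct rows and every $B_{kl}+\eta(z,z')$ lies in $\cJ$. Given communities $\theta_i\in[K]$ and strata $Z_i$, the ACSBM with these parameters is the undirected network $Y$ with independent edges and
\[
\Pr(Y_{ij}=1\mid\theta,Z)=f\big(B_{\theta_i\theta_j}+\eta(Z_i,Z_j)\big),\qquad i<j .
\]
\end{definition}

Communities with equal rows of $B$ cannot be distinguished, so the condition on rows is necessary for recovery. It is weaker than the condition in \citep{hns} that $f(B)$ be nonsingular.

As in \citep{mele,hns}, the ACSBM is a block model on the \emph{subcommunities} $(k,z)$, with probability matrix
\[
\tilde B_{(k,z),(l,z')}=f\big(B_{kl}+\eta(z,z')\big).
\]
All our counterexamples have one binary covariate, meaning $M=1$ and $L_1=2$. In that case
\begin{equation}
\label{eq:SD}
\tilde B=S\otimes\tfrac12J_2+D\otimes\big(I_2-\tfrac12J_2\big),\qquad
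S=f(B+\beta J)+f(B),\quad D=f(B+\beta J)-f(B).
\end{equation}

\section{The Spectral Clustering Procedure}
\label{sec:procedure}

Algorithm~\ref{alg} is the procedure of \citep{hns} with two choices left open. Part~1, which \citep{hns} carries out by adjacency spectral embedding, may be any method. Part~3 has an exponent $p>0$, and the original procedure is $p=1$.

\begin{algorithm}
\caption{Spectral matching with exponent $p$}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} network $Y$, covariates $Z$, number of communities $K$
\STATE \textbf{Part 1.} Split the nodes of each stratum $z$ into clusters $(1,z),\dots,(K,z)$.
\STATE \textbf{Part 2.} Form the $K\tilde L\times K\tilde L$ matrix of edge densities between clusters, with eigendecomposition $V\Psi V^T$.
\STATE \textbf{Part 3.} Let $\hat X(k,z)$ be row $(k,z)$ of $V|\Psi|^{p/2}$. For each $z\ne\vone$, choose a permutation $\hat\sigma_z$ of $[K]$ minimizing $\sum_k\|\hat X(\sigma(k),z)-\hat X(k,\vone)\|^2$. Set $\hat\sigma_{\vone}=\id$.
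\STATE \textbf{Output:} the labeling $\hat\theta$ that gives label $k$ to cluster $(\hat\sigma_z(k),z)$ for every $z$
\end{algorithmic}
\end{algorithm}

If Part~3 is applied to a symmetric matrix $A$, the embedded points have Gram matrix $|A|^p$. Expanding the squares shows that the cost of $\sigma$ exceeds the cost of the identity by the \emph{margin}
\begin{equation}
\label{eq:margin}
\Gamma_z(\sigma;A)=2\sum_{k=1}^K\big(Q_{kk}-Q_{\sigma(k)k}\big),\qquad Q_{kl}=(|A|^p)_{(k,z),(l,\vone)} .
\end{equation}
We write $\Gamma_z(\sigma)$ when $A=\tilde B$. In the absence of noise, the matching is correct if all margins with $\sigma\ne\id$ are positive, and it is wrong if some margin is negative. When $Q$ is symmetric,
\begin{equation}
\label{eq:quadratic}
\Gamma_z(\sigma;A)=\sum_{k=1}^K(e_k-e_{\sigma(k)})^TQ\,(e_k-e_{\sigma(k)}).
\end{equation}

\begin{proposition}
\label{prop:binary}
With one binary covariate, the margin of the transposition of communities $1$ and $2$ is
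\[
\Gamma_{\rm swap}=2\big(v^T|S|^pv-v^T|D|^pv\big),\qquad v=(e_1-e_2)/\sqrt2 .
\]
\end{proposition}

The entries of $S$ dominate those of $D$ in absolute value, and the entries of $Sv$ dominate those of $Dv$. The question is whether this domination survives the map $A\mapsto|A|^p$.

\section{Consistency Results}
\label{sec:results}

We first record when Part~1 can succeed. We then ask whether Parts~2 and~3 preserve that success, for fixed parameters and for sparse sequences in turn.

\textbf{Setting.} The integers $K,M,L_1,\dots,L_M$ and a constant $R\ge4$ are fixed. The pairs $(\theta_i,Z_i)$, $i\in[n]$, are i.i.d.\ from a fixed distribution $\pi$ that gives positive mass to every subcommunity. Constants may depend on these quantities and on $g$. A sequence $\alpha_n\in(0,1]$ sets the scale of the edge probabilities. The \emph{separation} of a block probability matrix $P$ at scale $\alpha$ is
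\[
\Delta=\alpha^{-1}\min_z\min_{k\ne l}\|P_{(k,z)*}-P_{(l,z)*}\| .
\]
Let $\err$ be the proportion of nodes misclassified by $\hat\theta$, minimized over relabelings. Let $\cE_n$ be the event that Part~1 returns exactly the partition into subcommunities, and let $\cF_n=\{\err=0\}$. Note that $\cF_n\subseteq\cE_n$.

\begin{lemma}
\label{lem:part1}
Consider block models on the subcommunities whose probability matrices have entries at most $R\alpha_n$ and separations $\Delta_n$.
\begin{enumerate}
\item[(a)] There are a constant $C_0$ and a polynomial-time choice of Part~1 such that $\Pr(\cE_n)\to1$ whenever $n\alpha_n\Delta_n^2\ge C_0\log n$.
\item[(b)] Suppose also that the entries are at least $\alpha_n/R$ and that $\alpha_n\to0$. If $\Pr(\cE_n)\to1$ for some choice of Part~1, then $n\alpha_n\Delta_n^2\ge(\log n)/(4R)$ for all large $n$.
\end{enumerate}
\end{lemma}

For a sequence of models with one binary covariate, we say that the matching \emph{fails} if, for every choice of Part~1,
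\[
\Pr(\cF_n)\to0\qquad\text{and, when $\pi$ is uniform,}\qquad \err\ge1/K-o_P(1)\ \text{ on }\cE_n .
\]

\subsection{Fixed Parameters}

In this subsection $(B,\beta)$ is fixed and the block probability matrix is $\alpha_n\tilde B$, where $n\alpha_n/\log n\to\infty$. The choice $\alpha_n=1$ is the ACSBM itself. For the log link, general $\alpha_n$ is the sparse scaling of \citep{hns}. The separation is a positive constant, so Part~1 can be carried out perfectly by Lemma~\ref{lem:part1}(a).

\begin{theorem}
\label{thm:classification}
Let $g$ be a link and let $p>0$.
\begin{enumerate}
\item[(a)] Suppose that $g$ is of log type, or $g$ is of identity type, or $p=2$. Then every admissible $(B,\beta)$ has $\Gamma_z(\sigma)>0$ for all $z$ and all $\sigma\ne\id$, and $\Pr(\cE_n\setminus\cF_n)\to0$.
\item[(b)] In all other cases, take $K=4$ and one binary covariate. For every sufficiently small $\beta>0$ there is a nonempty open set of symmetric matrices $B$ such that $(B,\beta)$ is admissible, $f(B)$ is nonsingular, $\Gamma_{\rm swap}<0$, and the matching fails. If $\cJ$ is unbounded above, as for the logit and probit links, this holds for every $\beta\ne0$.
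\end{enumerate}
\end{theorem}

Since the restriction of a link to a subinterval is again a link, the theorem is local. For instance, every open interval of probabilities, however short and however close to zero, contains all the edge probabilities of some logit model on which the matching fails. The case $p=2$ shows that the communities of every counterexample can be recovered perfectly in polynomial time.

The proof of (b) starts from three communities and splits one of them into two twins at distance $\eps$. Consider $p=1$. If the $3\times3$ matrix $S$ was nonsingular before the split, then $v^T|S|v=o(\eps)$ afterwards. If $D$ was singular, the split can be directed into its kernel, and $v^T|D|v$ is then of order $\eps$. Consistency therefore forces $S$ to be singular whenever $D$ is, subject to a regularity condition. But $D$ is an entrywise function of $S$, and we show that this function must be constant or linear. The two alternatives are the identity and log links.

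\subsection{Sparse Networks}

We now let sparsity arise within the model itself, so that the block probability matrix is $\tilde B$ and $(B,\beta)$ may depend on $n$. Let $\cM(\alpha)$ be the set of admissible parameters for which all entries of $\tilde B$ lie in $[\alpha/R,R\alpha]$. Expected degrees in $\cM(\alpha_n)$ are of order $n\alpha_n$. We measure the departure of $g$ from log type by the curvature
\[
\kappa(u)=1+\frac{u\,g''(u)}{g'(u)},
\]
which vanishes identically exactly for links of log type.

\textbf{Assumption.} We consider links that approach log type in a regular way.
\begin{itemize}
\item[\textbf{(A)}] On some interval $(0,u_0)$, $g$ is twice continuously differentiable, $g'>0$ and $\kappa>0$. As $\alpha\to0$, we have $\kappa(\alpha)\to0$ and, for some $\gamma\ge0$, $\kappa(\alpha x)/\kappa(\alpha)\to x^\gamma$ locally uniformly in $x>0$.
\end{itemize}
The logit link has $\kappa(u)=u/(1-u)$, and the complementary log-log link has $\kappa(u)=u/2+O(u^2)$. For the probit link, let $\Phi$ be the normal distribution function and put $t=-g(u)$. Then $\kappa(u)=1-t\Phi(-t)/\Phi'(t)\sim t^{-2}\sim1/(2\log(1/u))$ by the usual expansion of Mills' ratio. All three links satisfy (A), with $\gamma=1$, $1$ and $0$ respectively.

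The next result says that the original matching resolves separations down to order $\sqrt{\kappa(\alpha)}$, and in general no further.

\begin{theorem}
\label{thm:resolution}
Assume (A). There are constants $c_1,C_1,c_2>0$ such that the following hold for all sufficiently small $\alpha$.
\begin{enumerate}
\item[(a)] If $p=1$, every model in $\cM(\alpha)$ satisfies $\alpha^{-1}\Gamma_z(\sigma)\ge c_1\Delta^2-C_1\kappa(\alpha)$ for all $z$ and all $\sigma\ne\id$.
\item[(b)] If $p=1$, $K=4$ and there is one binary covariate, some model in $\cM(\alpha)$ with $f(B)$ nonsingular satisfies $\Delta^2\ge c_2\kappa(\alpha)$ and $\alpha^{-1}\Gamma_{\rm swap}\le-c_2\kappa(\alpha)$.
\item[(c)] If $p=2$, every model in $\cM(\alpha)$ satisfies $\alpha^{-2}\Gamma_z(\sigma)\ge\Delta^2/R^2$ for all $z$ and all $\sigma\ne\id$.
\end{enumerate}
\end{theorem}

Part~(a) justifies the comparison of the logit and log links in \citep{hns} when the separation stays bounded away from zero. By Lemma~\ref{lem:part1}, however, the data can resolve squared separations as small as order $(\log n)/(n\alpha_n)$. Comparing this with $\kappa(\alpha_n)$ gives a critical degree.

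\begin{theorem}
\label{thm:degree}
Assume (A) and let $\alpha_n\to0$. There are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose $n\alpha_n\kappa(\alpha_n)\le c\log n$ and $p=1$. For every sequence of models in $\cM(\alpha_n)$ and every choice of Part~1, $\Pr(\cE_n)\to1$ implies $\Pr(\cF_n)\to1$.
\item[(b)] Suppose $n\alpha_n\kappa(\alpha_n)\ge C\log n$. With $K=4$ and one binary covariate, there is a sequence of models in $\cM(\alpha_n)$, with $f(B)$ nonsingular, on which the matching with $p=1$ fails. On the same sequence, a polynomial-time version of Algorithm~\ref{alg} with $p=2$ has $\Pr(\cF_n)\to1$.
\end{enumerate}
\end{theorem}

For the standard links, the orders of the resolution limit and the critical degree are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Link & Resolution limit for $\Delta$ & Critical degree $n\alpha_n$\\
\hline
logit, complementary log-log & $\sqrt{\alpha}$ & $\sqrt{n\log n}$\\
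probit & $1/\sqrt{\log(1/\alpha)}$ & $\log^2n$\\
\hline
\end{tabular}
\end{center}
The degree assumption of \citep{hns} implies $n\alpha_n/\log^4n\to\infty$, which is above the probit threshold.

\section{Examples}
\label{sec:examples}

The constructions above use nearly identical communities, which lets them detect arbitrarily slight departures from the log and identity links. For a particular link, failure can occur at ordinary parameter values.

\begin{proposition}
\label{prop:logit}
Take the logit link, $p=1$, $\alpha_n=1$, $K=2$, one binary covariate, uniform $\pi$, and
\[
B=\begin{pmatrix}\log4&0\\0&-\log2\end{pmatrix},\qquad\beta=\log4 .
\]
Then the matching fails. In particular, if $\Pr(\cE_n)\to1$, then $\err\to1/2$ in probability.
\end{proposition}

Here the edge probabilities between and within strata are, respectively,
\[
\begin{pmatrix}4/5&1/2\\1/2&1/3\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}16/17&4/5\\4/5&2/3\end{pmatrix},
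\]
and $\exp(B)$, $f(B)$ and $\tilde B$ are all nonsingular. The two communities could be told apart by degree alone. Yet the algorithm joins each of them to the other's counterpart in the second stratum, so its labels are asymptotically independent of the true ones.

The simulations in \citep{hns} that vary the link all use two binary covariates and a matrix of the form $B=aJ+bI$. That design cannot distinguish between links.

\begin{proposition}
\label{prop:symmetric}
Let $p=1$, $M=2$ and $L_1=L_2=2$. For every link and every admissible $(B,\beta)$ with $B=aJ+bI$, all margins with $z\ne\vone$ and $\sigma\ne\id$ are positive.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

The guarantee of \citep{hns} can be improved by dropping the rank condition and admitting the identity link. No further link can be admitted without restricting the parameters. Sparsity restores a uniform guarantee only below the critical degree.

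These limits concern the matching rule, and they have a simple remedy. Square roots of eigenvalues are natural for estimating latent positions, but for matching one should use $V|\Psi|$. This amounts to comparing the rows of the estimated probability matrix directly. By Theorem~\ref{thm:classification}, it is the only power that can be used without regard to the link.

Some questions remain. We have not determined the constants in Theorem~\ref{thm:degree}, nor whether four communities are needed in Theorem~\ref{thm:classification}(b) for some links. Our results are also worst-case statements. They do not say how often the matching is wrong on networks met in practice.

\appendix

\section{Appendix}
\label{appendix}

\subsection{Preliminaries}

In the first three facts, $A$ and $A'$ are real symmetric matrices.

\begin{fact}
\label{fact:algebra}
For $p>0$, $|A\otimes A'|^p=|A|^p\otimes|A'|^p$. If $AA'=0$, then $|A+A'|^p=|A|^p+|A'|^p$.
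\end{fact}
\begin{proof}
For the first claim, use the tensor product of two eigenbases. For the second, $A$ and $A'$ commute, and each vector of a common eigenbasis is annihilated by at least one of them.
\end{proof}

\begin{fact}
\label{fact:ineq}
For $p>0$, the map $x\mapsto(x^T|A|^px)^{1/2}$ is a seminorm that vanishes exactly on $\ker A$. Moreover $\|Ax\|^2\le\|A\|\,x^T|A|x$, and for $0<p<2$,
\[
x^T|A|^px\le\|x\|^{2-p}\|Ax\|^p,\qquad (x^TAy)^2\le(x^T|A|^px)\,\|y\|^{p}\|Ay\|^{2-p}.
\]
\end{fact}
\begin{proof}
Work in an eigenbasis of $A$. The first two claims are immediate, and the first displayed bound is H\"older's inequality. By Cauchy--Schwarz, $(x^TAy)^2\le(x^T|A|^px)(y^T|A|^{2-p}y)$. Apply the first displayed bound, with exponent $2-p$, to the last factor.
\end{proof}

\begin{fact}
\label{fact:lip}
$\|\,|A|-|A'|\,\|_F\le\|A-A'\|_F$.
\end{fact}
\begin{proof}
Let $(\lambda_i,x_i)$ and $(\mu_j,y_j)$ be orthonormal eigensystems of $A$ and $A'$. The squares of the two sides are $\sum_{i,j}(|\lambda_i|-|\mu_j|)^2(x_i^Ty_j)^2$ and $\sum_{i,j}(\lambda_i-\mu_j)^2(x_i^Ty_j)^2$.
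\end{proof}

We also use two known results.

\begin{fact}[{\citep[Theorem~5.2]{leirinaldo}}]
\label{fact:LR}
Let $Y$ be the adjacency matrix of a graph on $n$ nodes with independent edges of probability at most $d/n$, where $d\ge c_0\log n$ and $c_0>0$. For every $r>0$ there is $C=C(r,c_0)$ such that $\|Y-\mathbf EY\|\le C\sqrt d$ with probability at least $1-n^{-r}$.
\end{fact}

\begin{fact}[Fano's inequality; see \citep{coverthomas}]
\label{fact:fano}
Let $\mu_0,\mu_1,\dots,\mu_N$ be probability measures, where $N\ge2$, and let $\mathcal A_1,\dots,\mathcal A_N$ be disjoint events. Then
\[
\frac1N\sum_{i=1}^N\mu_i(\mathcal A_i)\le\frac{\max_i\mathrm{KL}(\mu_i\,\|\,\mu_0)+\log2}{\log N}.
\]
\end{fact}

\subsection{Proofs of Results}

\subsubsection{From Margins to Clustering}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
The matrices $\frac12J_2$ and $I_2-\frac12J_2$ in \eqref{eq:SD} are complementary projections. By Fact~\ref{fact:algebra}, the block of $|\tilde B|^p$ between the two strata is $Q=\frac12(|S|^p-|D|^p)$. Equation~\eqref{eq:quadratic} gives $\Gamma_{\rm swap}=4v^TQv$.
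\end{proof}

\begin{lemma}
\label{lem:sampling}
Let the block probability matrices $P_n$ have entries at most $R\alpha_n$, with $n\alpha_n\to\infty$. Suppose either that $\tau_n$ is a positive constant, or that $p\in\{1,2\}$ and $n\alpha_n\tau_n\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha_n^{-p}\Gamma_z(\sigma;P_n)\ge\tau_n$ for all $z\ne\vone$ and $\sigma\ne\id$, then $\Pr(\cE_n\setminus\cF_n)\to0$.
\item[(b)] If there is one binary covariate and $\alpha_n^{-p}\Gamma_2(\sigma;P_n)\le-\tau_n$ for some $\sigma$, then the matching fails.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar P$ be the matrix of edge densities between the true subcommunities. With probability tending to one, all subcommunities have size of order $n$, and each entry of $\bar P$ then has conditional variance $O(\alpha_n/n^2)$. Thus
\[
\alpha_n^{-1}\|\bar P-P_n\|_F=O_P\big(1/(n\sqrt{\alpha_n})\big)=O_P\big(1/(n\alpha_n)\big).
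\]
The margin is continuous and homogeneous of degree $p$ in its matrix argument. It is Lipschitz on bounded sets when $p=1$, by Fact~\ref{fact:lip}, and when $p=2$. Under either hypothesis, therefore,
\[
\alpha_n^{-p}\big(\Gamma_z(\sigma;\bar P)-\Gamma_z(\sigma;P_n)\big)=o_P(\tau_n).
\]

On $\cE_n$, the matrix in Part~2 is $\bar P$ up to relabeling within strata, which only permutes the embedded points. So Part~3 joins the true subcommunity $(k,\vone)$ to the true subcommunity $(\sigma(k),z)$, where $\sigma$ minimizes $\Gamma_z(\cdot\,;\bar P)$. With probability tending to one, this minimizer is the identity in case (a) and is not the identity in case (b).

In case (b), at least two output classes then contain subcommunities from two different communities. Under any relabeling, at least two whole subcommunities are misclassified. For uniform $\pi$ they contain a proportion $1/K-o_P(1)$ of the nodes. Since $\cF_n\subseteq\cE_n$, we also have $\Pr(\cF_n)\to0$.
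\end{proof}

\subsubsection{The Consistent Cases}

\begin{proof}[Proof of Theorem~\ref{thm:classification}(a)]
By Lemma~\ref{lem:sampling}(a), it suffices to show that the margins are positive. Fix $z$ and $\sigma\ne\id$, and put $v_k=e_k-e_{\sigma(k)}$. Then $Jv_k=0$, and $f(B)v_k\ne0$ whenever $\sigma(k)\ne k$.

\emph{Log type.} Here $f(x+y)=f(x)e^{ay}$ for some $a>0$. As in \citep{hns},
\[
\tilde B=f(B)\otimes W,\qquad W=W_1\otimes\dots\otimes W_M,\qquad W_m=J_{L_m}+(t_m-1)I_{L_m},\quad t_m=e^{a\beta_m}.
\]
Since $L_m+t_m-1>|t_m-1|$, the matrix
\[
|W_m|^p=|t_m-1|^pI+L_m^{-1}\big((L_m+t_m-1)^p-|t_m-1|^p\big)J
\]
has positive entries, and hence so does $|W|^p$. By \eqref{eq:quadratic} and Facts~\ref{fact:algebra} and~\ref{fact:ineq},
\begin{equation}
\label{eq:logmargin}
\Gamma_z(\sigma)=(|W|^p)_{z\vone}\sum_kv_k^T|f(B)|^pv_k>0 .
\end{equation}

\emph{Identity type.} Here $\tilde B=f(B)\otimes J_{\tilde L}+J_K\otimes W$, where $W$ is a multiple of the matrix $(\eta(z,z'))_{z,z'}$. All rows of $W$ have the same sum $w$. Put $W_0=W-wJ/\tilde L$ and $E=\tilde Lf(B)+wJ_K$. Then $JW_0=0$ and
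\[
\tilde B=E\otimes(J/\tilde L)+J_K\otimes W_0 .
\]
By Fact~\ref{fact:algebra}, the block $Q$ equals $|E|^p/\tilde L$ plus a multiple of $J_K$. Therefore $\Gamma_z(\sigma)=\tilde L^{-1}\sum_kv_k^T|E|^pv_k$, which is positive because $Ev_k=\tilde Lf(B)v_k$.

\emph{Exponent $p=2$.} This case is the rearrangement inequality \citep{hlp}, whose proof we include for later use. For a column index $(l,z')$, put $x_k=\tilde B_{(k,z),(l,z')}$ and $y_k=\tilde B_{(k,\vone),(l,z')}$. By \eqref{eq:margin},
\begin{equation}
\label{eq:p2}
\Gamma_z(\sigma)=2\sum_{(l,z')}\sum_ky_k(x_k-x_{\sigma(k)}).
\end{equation}
Within one column, $y_k=\omega(x_k)$ for the strictly increasing function $\omega(x)=f\big(g(x)+\eta(\vone,z')-\eta(z,z')\big)$. A primitive $\Omega$ of $\omega$ is strictly convex, so
\begin{equation}
\label{eq:convex}
y_k(x_k-x_{\sigma(k)})\ge\Omega(x_k)-\Omega(x_{\sigma(k)}),
\end{equation}
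with strict inequality unless $x_k=x_{\sigma(k)}$. The right side sums to zero over $k$. Since $B$ has distinct rows, at least one inequality in at least one column is strict.
\end{proof}

\subsubsection{Counterexamples for All Other Links}

We begin with the effect of a small perturbation on a null vector.

\begin{lemma}
\label{lem:perturb}
Let $T_\eps=T+O(\eps)$ be symmetric matrices, and let $v$ be a unit vector with $T_\eps v=\eps w+o(\eps)$ as $\eps\downarrow0$. Put $m_\eps=v^T|T_\eps|^pv$.
\begin{enumerate}
\item[(a)] Let $p<2$. If $w$ is in the range of $T$, then $m_\eps=o(\eps^p)$. Otherwise $\liminf\eps^{-p}m_\eps>0$.
\item[(b)] Let $p>2$. If $Tw=0$, then $m_\eps=o(\eps^2)$. Otherwise $\lim\eps^{-2}m_\eps>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $w=Ty$, then $x=v-\eps y$ satisfies $T_\eps x=o(\eps)$. By Fact~\ref{fact:ineq},
\[
m_\eps\le2x^T|T_\eps|^px+2\eps^2y^T|T_\eps|^py=o(\eps^p)+O(\eps^2).
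\]
Otherwise there is a unit vector $q\in\ker T$ with $q^Tw\ne0$. Fact~\ref{fact:ineq} gives
\[
\eps^2\big(q^Tw+o(1)\big)^2=(v^TT_\eps q)^2\le m_\eps\|T_\eps q\|^{2-p}=m_\eps\,O(\eps^{2-p}).
\]
(b) We have $m_\eps=(T_\eps v)^T|T_\eps|^{p-2}(T_\eps v)=\eps^2\big(w^T|T|^{p-2}w+o(1)\big)$.
\end{proof}

In the next two lemmas, $\cI\subseteq(0,\infty)$ is an open interval and $\varphi:\cI\to(0,\infty)$ is Lipschitz. Call a symmetric $3\times3$ matrix with entries in $\cI$ \emph{regular} if $\varphi$ has a nonzero derivative at each entry of its first row.

\begin{lemma}
\label{lem:rigid}
Suppose $\varphi$ is neither constant nor of the form $\varphi(x)=\mu x$. Then there are regular matrices $A$ and $A'$ with
\[
\det A\ne0=\det\varphi(A),\qquad\det A'=0\ne\det\varphi(A').
\]
\end{lemma}
\begin{proof}
First suppose that $\varphi$ is not affine. Being absolutely continuous and nonconstant, it has a nonzero derivative at some $a\in\cI$. Define a continuous function $\rho$ on $\cI-a$ by
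\[
\varphi(a+t)=\varphi(a)+\varphi'(a)\,t\rho(t),\qquad\rho(0)=1 .
\]
Since $\rho$ is not identically $1$, we can fix $t\ne0$ with $\rho(t)\notin\{0,1\}$. For small $x$ and $y$, the matrix
\[
A(x,y)=\begin{pmatrix}a&a&a\\a&a+x&a+y\\a&a+y&a+t\end{pmatrix}
\]
is regular, and
\[
\det A(x,y)=a(xt-y^2),\qquad\det\varphi(A(x,y))=\varphi(a)\varphi'(a)^2\big(xt\rho(x)\rho(t)-y^2\rho(y)^2\big).
\]
For small $y\ne0$, each determinant vanishes at some $x$ that tends to zero with $y$. For the second determinant this follows from the intermediate value theorem, because $x\rho(x)=x+o(x)$ and $t\rho(t)\ne0$. If both vanished at the same point with $y\ne0$, we would have $\rho(x)\rho(t)=\rho(y)^2$. This is impossible for small $x$ and $y$, because $\rho(t)\ne1$. The two choices of $x$ therefore give $A'$ and $A$.

Now suppose that $\varphi(x)=\mu x+\nu$ with $\mu\nu\ne0$, so that every matrix is regular. Choose distinct $x,t,r\in\cI$, put $y=\sqrt{xt}$, and let
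\[
A'=\begin{pmatrix}x&y&y\\y&t&t\\y&t&r\end{pmatrix}.
\]
Then $\det A'=(r-t)(xt-y^2)=0$, whereas $\det\varphi(A')=\mu^2\nu(r-t)(x+t-2y)\ne0$. The inverse $\varphi^{-1}$ is also affine with nonzero coefficients. The same construction for $\varphi^{-1}$ on $\varphi(\cI)$ gives a matrix whose image under $\varphi^{-1}$ is the required $A$.
\end{proof}

\begin{lemma}
\label{lem:twins}
Suppose $\varphi$ is neither constant nor of the form $\varphi(x)=\mu x$, and let $p\ne2$. Then some symmetric $4\times4$ matrix $S$ with entries in $\cI$ satisfies $v^T|S|^pv<v^T|\varphi(S)|^pv$, where $v=(e_1-e_2)/\sqrt2$.
\end{lemma}
\begin{proof}
Let $U$ be the $4\times3$ matrix with rows $e_1^T,e_1^T,e_2^T,e_3^T$. Its range is $v^\perp$. For a symmetric $3\times3$ matrix $A$, the matrix $A^\sharp=UAU^T$ repeats the first row and column of $A$, so $\varphi(A^\sharp)=\varphi(A)^\sharp$. If $A$ is nonsingular, then $A^\sharp$ has range $v^\perp$ and kernel $\R v$. If $A$ is singular, then $A^\sharp$ has a nonzero null vector in $v^\perp$.

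Given a regular $A$ and a vector $w\in v^\perp$, put
\[
S_\eps=A^\sharp+\eps(vw^T+wv^T),\qquad D_\eps=\varphi(S_\eps)
\]
for small $\eps>0$. Then $S_\eps v=\eps w$, and $D_\eps=\varphi(A)^\sharp+O(\eps)$ because $\varphi$ is Lipschitz. The entries $(S_\eps)_{j1}$ and $(S_\eps)_{j2}$ both equal $A^\sharp_{j1}+O(\eps)$, and their difference is $\sqrt2\,\eps w_j$. Hence
\[
D_\eps v=\eps\Lambda w+o(\eps),\qquad\Lambda=\diag\big(\varphi'(A^\sharp_{11}),\dots,\varphi'(A^\sharp_{41})\big).
\]
By regularity, $\Lambda$ exists and is invertible. It preserves $v^\perp$, since $\Lambda_{11}=\Lambda_{22}$.

If $p<2$, use Lemma~\ref{lem:rigid} to choose $A$ nonsingular with $\varphi(A)$ singular. Take a nonzero $q\in v^\perp$ with $\varphi(A)^\sharp q=0$, and let $w=\Lambda q$. Then $w$ is in the range of $A^\sharp$. On the other hand, $q^T\Lambda w=\|\Lambda q\|^2>0$, so $\Lambda w$ is not in the range of $\varphi(A)^\sharp$. By Lemma~\ref{lem:perturb}(a), $v^T|S_\eps|^pv<v^T|D_\eps|^pv$ for small $\eps$.

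If $p>2$, choose $A$ singular with $\varphi(A)$ nonsingular, and take a nonzero $w\in v^\perp$ with $A^\sharp w=0$. Since $\Lambda w$ is a nonzero vector of $v^\perp$, we have $\varphi(A)^\sharp\Lambda w\ne0$. Lemma~\ref{lem:perturb}(b) gives the same conclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}(b)]
Let $\beta>0$ be such that $\cJ_\beta=\cJ\cap(\cJ-\beta)$ is nonempty. On this interval define the positive functions
\[
s(x)=f(x+\beta)+f(x),\qquad d(x)=f(x+\beta)-f(x).
\]
The function $s$ is an increasing homeomorphism onto an open interval $\cI\subseteq(0,\infty)$. Monotonicity of $f$ gives $|d(y)-d(x)|\le s(y)-s(x)$ for $x<y$. Thus $\varphi_\beta=d\circ s^{-1}$ is positive and $1$-Lipschitz on $\cI$, and the matrices in \eqref{eq:SD} satisfy $D=\varphi_\beta(S)$.

Call $\beta$ \emph{exceptional} if $\varphi_\beta$ is constant or of the form $\mu x$. In the first case $f(x+\beta)-f(x)$ is constant on $\cJ_\beta$. In the second, $0<\mu<1$ and $f(x+\beta)/f(x)=(1+\mu)/(1-\mu)$.

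Suppose there are exceptional values $\beta_j\downarrow0$. After passing to a subsequence, one of the functions $\ell=f$ or $\ell=\log f$ satisfies $\ell(x+\beta_j)-\ell(x)=b_j$ on $\cJ_{\beta_j}$, for constants $b_j$. For any $x<y$ in $\cJ$, integration over $[x,y]$ gives, for large $j$,
\[
(y-x)\frac{b_j}{\beta_j}=\frac1{\beta_j}\int_y^{y+\beta_j}\ell-\frac1{\beta_j}\int_x^{x+\beta_j}\ell\ \longrightarrow\ \ell(y)-\ell(x).
\]
All difference quotients of $\ell$ therefore coincide. So $\ell$ is affine and $g$ is of identity or log type, contrary to hypothesis. Hence no sufficiently small $\beta$ is exceptional. If $\cJ$ is unbounded above, then as $x\to\infty$ we have $d(x)\to0$ while $s(x)$ has a positive limit. Since $d>0$, no $\beta>0$ is exceptional in that case.

For $\beta$ not exceptional, take $S$ from Lemma~\ref{lem:twins} and put $B=s^{-1}(S)$. By Proposition~\ref{prop:binary}, $\Gamma_{\rm swap}<0$. Negative values of $\beta$ are covered by the substitution $(B,\beta)\mapsto(B+\beta J,-\beta)$, which preserves $S$ and changes the sign of $D$.

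The inequality $\Gamma_{\rm swap}<0$ persists on a neighborhood of $B$. Since $f$ is a homeomorphism onto an open interval, $f(B)$ is nonsingular on a dense open subset of that neighborhood. There the rows of $B$ are distinct, and Lemma~\ref{lem:sampling}(b) shows that the matching fails.
\end{proof}

\subsubsection{The Resolution Limit}

In this part we assume (A), write $\kappa=\kappa(\alpha)$, and take limits as $\alpha\to0$. Define
\[
G_\alpha(y)=\frac{g(\alpha e^y)-g(\alpha)}{\alpha g'(\alpha)},\qquad\psi(y)=\int_0^y\!\!\int_0^te^{\gamma r}\,dr\,dt .
\]
Then $G_\alpha(0)=0$, $G_\alpha'(0)=1$, and $(\log G_\alpha')'(y)=\kappa(\alpha e^y)=\kappa\cdot(e^{\gamma y}+o(1))$. Integrating twice gives
\begin{equation}
\label{eq:G}
G_\alpha'(y)=1+O(\kappa),\qquad G_\alpha(y)=y+\kappa\psi(y)+o(\kappa),
\end{equation}
uniformly on bounded sets. It follows that $G_\alpha^{-1}(x)=x-\kappa\psi(x)+o(\kappa)$, and so
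\begin{equation}
\label{eq:expansion}
\alpha^{-1}f\big(g(\alpha)+\alpha g'(\alpha)x\big)=e^x-\kappa e^x\psi(x)+o(\kappa),
\end{equation}
again uniformly on bounded sets. We use the normalized parameters $(B^\circ,\beta^\circ)$ defined by
\[
B=g(\alpha)J+\alpha g'(\alpha)B^\circ,\qquad\beta=\alpha g'(\alpha)\beta^\circ,
\]
and we write $E=\exp(B^\circ)$.

\begin{proof}[Proof of Theorem~\ref{thm:resolution}(a)]
For a model in $\cM(\alpha)$, each number $B^\circ_{kl}+\sum_m\beta_m^\circ\mathbb I(z_m=z_m')$ lies in $G_\alpha([-\log R,\log R])$, which is bounded by \eqref{eq:G}. Considering strata that agree in no coordinate, and then in exactly one, shows that $B^\circ$ and $\beta^\circ$ are bounded uniformly over $\cM(\alpha)$. By \eqref{eq:expansion},
\begin{equation}
\label{eq:nearlog}
\alpha^{-1}\tilde B=E\otimes W+O(\kappa),\qquad W=\bigotimes_m\big(J+(e^{\beta_m^\circ}-1)I\big).
\end{equation}
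The norms of $E$ and $W$ are bounded. The entries of $|W|$ are positive, as shown in the proof of Theorem~\ref{thm:classification}(a). By compactness they are bounded away from zero.

Comparing two rows in \eqref{eq:nearlog} gives $\Delta\le C(\|E(e_k-e_l)\|+\kappa)$ for all $k\ne l$ and a constant $C$. Choose $k$ with $\sigma(k)\ne k$. The calculation in \eqref{eq:logmargin} and Fact~\ref{fact:ineq} yield
\[
\Gamma_z(\sigma;E\otimes W)\ge|W|_{z\vone}\,\frac{\|E(e_k-e_{\sigma(k)})\|^2}{\|E\|}\ge c_1\Delta^2-O(\kappa^2).
\]
By \eqref{eq:nearlog} and Fact~\ref{fact:lip}, $\alpha^{-1}\Gamma_z(\sigma)$ differs from the left side by $O(\kappa)$.
\end{proof}

For part (b), a perturbation of size $\kappa$ must mislead the matching about twins at the much larger distance $\sqrt\kappa$. We arrange this by separating the twins along a family of rank-two matrices.

\begin{proof}[Proof of Theorem~\ref{thm:resolution}(b)]
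\emph{Construction.} Take $\beta^\circ=\log2$, and put $H_0(x)=x\psi(\log x)$ and $H_1(x)=x\psi(\log(2x))$. For $E$ with entries in a compact subset of $(0,\infty)$, equation~\eqref{eq:expansion} gives
\begin{equation}
\label{eq:SDexp}
\frac D\alpha=E-\kappa\,(2H_1-H_0)(E)+o(\kappa),\qquad\frac S{3\alpha}=\frac D\alpha+\kappa H(E)+o(\kappa),
\end{equation}
where $H=\frac43(H_1-H_0)$. Write $H(x)=\frac43x\chi(\log x)$ with $\chi(y)=\psi(y+\log2)-\psi(y)$. Since $\chi'>0$ and $\chi''\ge0$, we have $H''(x)=\frac4{3x}(\chi'+\chi'')(\log x)>0$. The constants
\[
h=\tfrac12\big(H(3/2)+H(1/2)\big)-H(1),\qquad\delta=\frac h{18(h+3)}
\]
are therefore positive, and $\delta\le h$.

Consider the mutually orthogonal vectors
\[
\vone,\qquad r=(0,0,1,-1)^T,\qquad v=\tfrac1{\sqrt2}(1,-1,0,0)^T,\qquad q=\tfrac12(1,1,-1,-1)^T,
\]
and let $E_0=J+\frac12rr^T$. Checking entries shows that, for some constant $h'$,
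\[
H(E_0)=H(1)J+h\big(\tfrac12\vone-q\big)\big(\tfrac12\vone-q\big)^T+h'rr^T .
\]
In particular,
\begin{equation}
\label{eq:HE}
H(E_0)v=0,\qquad H(E_0)q=h\big(q-\tfrac12\vone\big).
\end{equation}
Set $\eps=\delta\sqrt\kappa$ and $a=\vone+\eps v$, and define
\[
D_*=aa^T+\tfrac12rr^T+\kappa\delta(vq^T+qv^T),\qquad S_*=D_*+\kappa H(E_0).
\]
Our model is given by $E=D_*+\kappa\,(2H_1-H_0)(E_0)+o(\kappa)$, where the last term is a symmetric perturbation chosen to make $f(B)$ nonsingular. Since $E\to E_0$, the entries of $\tilde B/\alpha$ have limits in $[1/2,3]$, so the model lies in $\cM(\alpha)$ for small $\alpha$. By \eqref{eq:SDexp},
\begin{equation}
\label{eq:star}
D/\alpha=D_*+o(\kappa),\qquad S/\alpha=3S_*+o(\kappa).
\end{equation}

\emph{Separation.} The block of $\tilde B/\alpha$ between the strata is $f(B)/\alpha=aa^T+\frac12rr^T+O(\kappa)$. Its first two rows differ by $\sqrt2\,\eps a^T+O(\kappa)$, and every other pair of its rows converges to a pair of distinct rows of $E_0$. Hence $\Delta^2\ge(8+o(1))\delta^2\kappa$.

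\emph{Lower bound for $D_*$.} We have $D_*q=\kappa\delta v$. Fact~\ref{fact:ineq} gives $(\kappa\delta)^2=(v^TD_*q)^2\le(v^T|D_*|v)\,\kappa\delta$, so
\begin{equation}
\label{eq:Dlower}
v^T|D_*|v\ge\kappa\delta .
\end{equation}

\emph{Upper bound for $S_*$.} Let $v'=v-\eps\vone/4$ and $q'=q+\kappa h\vone/8$. Then $a^Tv'=0$ and $a^Tq'=\kappa h/2$. Using \eqref{eq:HE}, we find
\[
S_*v'=\kappa\delta q+o(\kappa),\qquad S_*q'=\kappa(\delta v+hq)+o(\kappa).
\]
Decompose $v=x_1+x_2+x_3$, where
\[
x_1=v'-(\delta/h)q',\qquad x_2=(\delta/h)q',\qquad x_3=\eps\vone/4 .
\]
Then $S_*x_1=-\kappa\delta^2v/h+o(\kappa)$ and $S_*x_3=\eps\vone+o(\eps)$. Since $\delta\le h$,
\[
\|x_i\|\,\|S_*x_i\|\le\sqrt2\,\kappa\delta^2/h+o(\kappa)\quad(i=1,2),\qquad\|x_3\|\,\|S_*x_3\|=\kappa\delta^2+o(\kappa).
\]
By Fact~\ref{fact:ineq} and the choice of $\delta$,
\begin{equation}
\label{eq:Supper}
v^T|S_*|v\le3\sum_{i=1}^3\|x_i\|\,\|S_*x_i\|\le3\kappa\delta^2(1+3/h)+o(\kappa)=\kappa\delta/6+o(\kappa).
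\end{equation}

Combining Proposition~\ref{prop:binary}, Fact~\ref{fact:lip} and \eqref{eq:star}--\eqref{eq:Supper}, we obtain
\[
\alpha^{-1}\Gamma_{\rm swap}=2\big(3v^T|S_*|v-v^T|D_*|v\big)+o(\kappa)\le-\kappa\delta+o(\kappa).
\]
As $\delta<1$, the claim holds with $c_2=\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resolution}(c)]
We have $g'(\alpha e^y)=g'(\alpha)e^{-y}G_\alpha'(y)$. By \eqref{eq:G}, the ratio of any two values of $g'$ on $[\alpha/R,R\alpha]$ is at least $1/(2R^2)$ for small $\alpha$. So the function $\omega$ used in \eqref{eq:convex} satisfies $\omega'(x)=g'(x)/g'(\omega(x))\ge1/(2R^2)$ between the smallest and largest $x_k$. We may therefore add $(x_k-x_{\sigma(k)})^2/(4R^2)$ to the right side of \eqref{eq:convex}. Since $\sigma$ moves at least two indices, \eqref{eq:p2} gives
\[
\Gamma_z(\sigma)\ge\frac1{2R^2}\sum_k\|\tilde B_{(k,z)*}-\tilde B_{(\sigma(k),z)*}\|^2\ge\frac{\alpha^2\Delta^2}{R^2}.\qedhere
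\]
\end{proof}

\subsubsection{Part 1 and the Critical Degree}

Write $\xi_i=(\theta_i,Z_i)$ and $N=K\tilde L$, and let $P$ be the block probability matrix. We drop the subscript $n$ from $\alpha_n$ and $\Delta_n$.

\begin{proof}[Proof of Lemma~\ref{lem:part1}(a)]
We use spectral initialization followed by refinement on held-out edges. Each statement below holds with probability tending to one. Since $\Delta^2\le NR^2$, taking $C_0\ge NR^2$ ensures $n\alpha\ge\log n$. Split the nodes into fixed halves $V_1$ and $V_2$. Condition on labels for which every subcommunity has at least $\pi_{\min}n/4$ nodes in each half, where $\pi_{\min}$ is the smallest mass of $\pi$.

Let $\Pi=(P_{\xi_i\xi_j})_{i,j\in V_1}$, which has rank at most $N$. Let $\hat\Pi$ be the truncated eigendecomposition, of rank $N$, of the adjacency matrix $Y_1$ on $V_1$. By Fact~\ref{fact:LR}, $\|\hat\Pi-\Pi\|\le2\|Y_1-\Pi\|=O(\sqrt{n\alpha})$, and hence $\|\hat\Pi-\Pi\|_F^2=O(n\alpha)$.

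In each stratum, cluster the rows of $\hat\Pi$ by a constant-factor approximation to $K$-means. For fixed $K$, trying all $K$-tuples of rows as centers suffices. Let $\bar\Pi$ replace each row by its center. Since $\Pi$ has $K$ distinct rows per stratum, $\|\bar\Pi-\hat\Pi\|_F=O(\|\Pi-\hat\Pi\|_F)$, so $\|\bar\Pi-\Pi\|_F^2=O(n\alpha)$.

Distinct rows of $\Pi$ in one stratum are at distance at least $\lambda=\alpha\Delta\sqrt{\pi_{\min}n}/2$. Call $i$ good if $\|\bar\Pi_{i*}-\Pi_{i*}\|<\lambda/2$. All but $O(n\alpha/\lambda^2)=O(n/\log n)$ nodes are good. Good nodes from different subcommunities of a stratum have different centers, and the stratum has only $K$ centers. Thus the clusters of $V_1$ are correct, up to relabeling, except for $o(n)$ nodes.

For $i\in V_2$, let $y_i\in\R^N$ be the row vector of edge densities from $i$ to these clusters. Given $Y_1$, its mean is $P_{\xi_i*}T$, where $T_{ab}$ is the proportion of cluster $b$ that lies in subcommunity $a$. As $T=I+o(1)$, the means for different subcommunities of a stratum are at distance at least $\alpha\Delta/2$. By Bernstein's inequality and a union bound, every $y_i$ is within $C\sqrt{\alpha\log n/n}$ of its mean, with $C$ independent of $C_0$. This is at most $\alpha\Delta/10$ when $C_0$ is large. Distances within a subcommunity are then at most $\alpha\Delta/5$, and distances between subcommunities of a stratum are at least $3\alpha\Delta/10$. Single-linkage clustering into $K$ groups per stratum therefore recovers the subcommunities of $V_2$ exactly.

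Finally, repeat the last step for all $n$ nodes, using densities to the recovered clusters of $V_2$ and omitting the node itself. These coincide with the densities to the true subcommunities of $V_2$, which are fixed sets. The same Bernstein bound applies, now with $T=I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:part1}(b)]
Let $a$ and $b$ be two subcommunities in one stratum that attain $\Delta$, and let $n_a$ and $n_b$ be their sizes. Put $s(\xi)=\Pr(\cE_n\mid\xi)$. When $\xi_i=a$, let $\xi^i$ be the labeling obtained by moving node $i$ to $b$. This leaves the covariates unchanged. If $n_b\ge1$, the labelings $\xi^i$ induce distinct partitions, so the corresponding success events are disjoint.

The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. Once $R\alpha\le1/2$, the divergence between the laws of $Y$ under $\xi^i$ and $\xi$ is therefore at most $2Rn\alpha\Delta^2$. With probability tending to one, $n_b\ge1$ and $n_a\ge\pi_{\min}n/2$. Fact~\ref{fact:fano} gives
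\[
\mathbf E\Big[\frac1{n_a}\sum_{i:\xi_i=a}s(\xi^i)\Big]\le\frac{2Rn\alpha\Delta^2+\log2}{\log(\pi_{\min}n/2)}+o(1),
\]
where an empty average is zero. Changing variables from $\xi$ to $\xi^i$ shows that the left side equals
\[
\mathbf E\Big[s(\xi)\,\frac{\pi_a\,n_b}{\pi_b\,(n_a+1)}\Big].
\]
The fraction tends to $1$ in probability, so this expectation is at least $\Pr(\cE_n)-o(1)$. If $\Pr(\cE_n)\to1$, it follows that $\liminf2Rn\alpha\Delta^2/\log n\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
(a) Take $c=c_1/(8RC_1)$, and suppose $\Pr(\cE_n)\to1$. By Lemma~\ref{lem:part1}(b), $n\alpha\Delta^2\ge(\log n)/(4R)$ for large $n$. In particular $n\alpha\to\infty$, and $C_1\kappa(\alpha)\le c_1\Delta^2/2$. By Theorem~\ref{thm:resolution}(a), $\alpha^{-1}\Gamma_z(\sigma)\ge c_1\Delta^2/2$ for all $\sigma\ne\id$. Apply Lemma~\ref{lem:sampling}(a) with $\tau_n=c_1\Delta^2/2$.

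(b) Take $C=C_0/c_2$ and the models of Theorem~\ref{thm:resolution}(b). The matching with $p=1$ fails by Lemma~\ref{lem:sampling}(b) with $\tau_n=c_2\kappa(\alpha)$. These models have $n\alpha\Delta^2\ge C_0\log n$, so Lemma~\ref{lem:part1}(a) supplies a polynomial-time Part~1 with $\Pr(\cE_n)\to1$. For $p=2$, Theorem~\ref{thm:resolution}(c) and Lemma~\ref{lem:sampling}(a) then give $\Pr(\cF_n)\to1$.
\end{proof}

\subsubsection{The Examples}

\begin{proof}[Proof of Proposition~\ref{prop:logit}]
The matrices in \eqref{eq:SD} are given by
\[
510\,S=\begin{pmatrix}888&663\\663&510\end{pmatrix},\qquad A:=510\,D=\begin{pmatrix}72&153\\153&170\end{pmatrix}.
\]
The first has determinant $13311$ and is positive definite, so $510\,v^T|S|v=(888+510)/2-663=36$. For the second,
\[
\det A=-11169,\qquad\|Av\|^2=3425,\qquad(\tr|A|)^2=\tr(A^2)+2|\det A|=103240<322^2 .
\]
The Cayley--Hamilton theorem for $|A|$ gives $|A|=(A^2+|\det A|\,I)/\tr|A|$. Hence $v^T|A|v>14594/322>45$. By Proposition~\ref{prop:binary}, $\Gamma_{\rm swap}<0$, and Lemma~\ref{lem:sampling}(b) applies. The last claim follows because $\err\le1/2$ when $K=2$.
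\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:symmetric}]
Admissibility implies $b\ne0$. The entries $W_{zz'}=f(a+b+\eta(z,z'))-f(a+\eta(z,z'))$ all have the sign of $b$, and
\[
\tilde B=(J/K)\otimes W'+(I-J/K)\otimes W
\]
for a symmetric matrix $W'$. By Fact~\ref{fact:algebra} and \eqref{eq:quadratic}, $\Gamma_z(\sigma)=|W|_{z\vone}\sum_k\|e_k-e_{\sigma(k)}\|^2$. It remains to show that $|W|_{z\vone}>0$. Since $|W|=|-W|$, we may assume that $W$ has positive entries.

Identify the strata with $(\mathbb Z/2)^2$, with $\vone$ as the zero element. Then $W$ is a convolution matrix, and its eigenvectors are the four characters. Let $\lambda_0>0$ be the eigenvalue of the trivial character, $\lambda_1$ that of the nontrivial character equal to $1$ at $z$, and $\lambda_2,\lambda_3$ the other two. Then
\[
4|W|_{z\vone}=\lambda_0+|\lambda_1|-|\lambda_2|-|\lambda_3| .
\]
For any signs $s_2,s_3$, the number $\lambda_0+s_2s_3\lambda_1+s_2\lambda_2+s_3\lambda_3$ is an entry of $4W$ and so is positive. Choosing $s_j\lambda_j=-|\lambda_j|$ gives a positive lower bound for $4|W|_{z\vone}$.
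\end{proof}

\end{document}
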